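# Canonical Quasidifferentials and the Cost of the Sum Rule

Claude

*Autonomous unpublished manuscript*

A selection assigns one quasidifferential to every difference of sublinear functions on $\mathbf R^n$. For $n\le2$ the quasi-kernel is a selection that obeys the sum rule and the maximum rule, read as inclusions. We prove that for $n\ge3$ no selection obeys both rules. For $n\ge3$, moreover, a selection obeying the sum rule is neither bounded nor Borel measurable, and no bounded selection commutes with linear changes of variables. On piecewise linear functions the sum rule can be kept by enlarging the sets. For pairs of polytopes in the unit ball with at most $N$ vertices, the best worst-case size lies between $c\sqrt{\log N}$ and $C\log^2N$ if $n=3$, and between $cN^{\gamma_n}$ and $C\sqrt N\log N$ if $n\ge4$. Here $c$ and $C$ depend on $n$, $\gamma_n\ge1/8$, and $\gamma_n\to1/2$.

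*Keywords:* Quasidifferential, quasi-kernel, pairs of compact convex sets, sum rule, random walk, metric entropy

*Mathematics Subject Classification:* 49J52, 52A20, 90C30

## 1. Introduction

A function $f$ is quasidifferentiable at $x\in\mathbf R^n$, in the sense of Demyanov and Rubinov [5], if its directional derivative $h=f'(x;\cdot)$ has the form
$$h=\delta^*(\cdot\,|\,\underline\partial h)-\delta^*(\cdot\,|-\overline\partial h),\tag{1}$$
where $\delta^*$ denotes the support function and $\underline\partial h$, $\overline\partial h$ are nonempty compact convex sets. Infinitely many pairs $[\underline\partial h,\overline\partial h]$ satisfy (1). One would like to single out one of them and keep the calculus.

Two candidates have been studied at length. Pallaschke, Scholtes and Urbański (1991) introduced minimal pairs [12]. These are unique up to translation in the plane, but not in $\mathbf R^3$, see [9], [14]. Xia (1987) introduced kernels [15]. The quasi-kernel is the pair
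$$\underline S(h)=\bigcap(\underline\partial h+\overline\partial h),\qquad \overline S(h)=\bigcap(\overline\partial h-\overline\partial h),\tag{2}$$
with intersections over all pairs in (1). Gao, Xia and Zhang (2001) proved that it is a quasidifferential in the plane [8]. Zhang, Xia, Gao and Wang (2002), whose paper [16] is our starting point, gave sufficient conditions in $\mathbf R^n$, listed rules for sums and maxima of kernels, and turned to star-shaped sets for the general case. Grzybowski and Urbański (2004) then showed that (2) need not be a quasidifferential in $\mathbf R^3$ [10].

That counterexample is the closest earlier result. It excludes one formula, and leaves open whether another choice could do in $\mathbf R^n$ what the quasi-kernel does in the plane. The directed subdifferential of Baier, Farkhi and Roshchina [2] is unique and has an exact calculus, but it is not a pair of convex sets.

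We consider all possible choices. A *selection* is any map that assigns to each $h$ one pair satisfying (1). The requirements are the inclusion forms of Rules 1 and 5 of [16].

**Sum rule.** $\ \underline\partial(h+k)\subset\underline\partial h+\underline\partial k\ $ and $\ \overline\partial(h+k)\subset\overline\partial h+\overline\partial k$.

**Maximum rule.** $\ \underline\partial\max\{h,k\}\subset\mathrm{co}\,[(\underline\partial h-\overline\partial k)\cup(\underline\partial k-\overline\partial h)]\ $ and $\ \overline\partial\max\{h,k\}\subset\overline\partial h+\overline\partial k$.

Equality cannot be required in the sum rule, even on the line: the cases $h=k=0$ and $k=-h$ would make every $h$ convex.

Our main result, Theorem 4.1, shows that *a selection defined for all $h$ and obeying both rules exists if and only if $n\le2$.* It assumes no continuity, invariance or minimality. It also covers procedures that depend on $f$ and $x$, since these yield a selection on taking $f=h$ and $x=0$.

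The obstruction is quantitative. Let $\kappa(N)$ be the largest size of $\overline\partial h$ when $h$ can be represented by two polytopes in the unit ball with at most $N$ vertices. For selections on piecewise linear functions that obey the sum rule, we obtain the following bounds, up to constants depending on $n$.

| Dimension | Lower bound for every selection | Upper bound for one selection |
|---|---|---|
| $n\le2$ | $1$ | $1$ |
| $n=3$ | $\sqrt{\log N}$ | $\log^2N$ |
| $n\ge4$ | $N^{\gamma_n}$, with $\gamma_n\ge1/8$ and $\gamma_n\to1/2$ | $\sqrt N\log N$ |

The lower bounds alternate random changes of the function with random changes of its argument. This device goes back to Burkholder's work on biconvex functions [4], and martingales were applied to differences of convex functions by Kalton, Konyagin and Veselý [11]. The threshold $n=3$ appears because a planar random walk visits only $o(R^2)$ sites in $R^2$ steps [7]. The upper bounds adapt Dudley's chaining [6].

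In Sec. 2, the sum rule is converted into a monotone family of convex functions. In Sec. 3, the lower bounds for $n=3,4$ are proved, and in Sec. 4 the main theorem is deduced. In Sec. 5, selections satisfying the upper bounds are constructed. In Sec. 6, the lower bound for large $n$ is obtained.

## 2. Selections and Corners

We denote by $\mathbb B$ the closed Euclidean unit ball, and put $|K|=\max_{p\in K}|p|$ and $\delta_K^*=\delta^*(\cdot\,|\,K)$. Positive constants $c,C$ depend only on $n$ and may change from line to line. Let $\mathcal Q_n$ be the space of differences of sublinear functions on $\mathbf R^n$, with the norm
$$\|h\|=\inf\{\max(|K|,|L|)\mid h=\delta_K^*-\delta_L^*\}.$$
Let $\mathcal L_n$ be the subspace for which $K,L$ can be polytopes. Let $\mathcal P_N$ be the family of polytopes in $\mathbb B$ with at most $N$ vertices.

On writing $g_h=\delta^*(\cdot\,|-\overline\partial h)$, a selection on $\mathcal Q_n$ or $\mathcal L_n$ becomes a map $h\mapsto g_h$ such that $g_h$ and $g_h+h$ are sublinear. The two rules become
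$$g_{h+k}\le g_h+g_k,\qquad g_{\max\{h,k\}}\le g_h+g_k.$$

**Definition 2.1.** A selection is *bounded* if $|\overline\partial h|$ is bounded on $\{\|h\|\le1\}$. It is *measurable* if $h\mapsto\overline\partial h$ is Borel for the norm and the Hausdorff metric. It is *covariant* if $g_{h\circ T}=g_h\circ T$ for all invertible linear $T$. Its *cost* is
$$\kappa(N)=\sup\{|\overline\partial h|\mid h=\delta_K^*-\delta_L^*,\ K,L\in\mathcal P_N\}.\tag{3}$$

The example $h=-|x_1|$ gives $\kappa(N)\ge1$ for $N\ge2$. If $\mathrm{pr}:\mathbf R^n\to\mathbf R^l$ is a coordinate projection, then $h\mapsto g_{h\circ\mathrm{pr}}|_{\mathbf R^l}$ is a selection in dimension $l$. It inherits each rule and each property above, and its cost is no greater. Negative results therefore pass to higher dimensions.

Put $m=n-1$ and write points of $\mathbf R^n$ as $(x,t)$ with $x\in\mathbf R^m$. Let $\kappa_0(N)\le\kappa(N)$ be the supremum (3) restricted to functions that vanish outside the cone $\{|x|_\infty\le2t\}$.

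**Definition 2.2.** A convex function $G$ on $\mathbf R^m$ has a *corner* at $z$ if
$$G(z+d)+G(z-d)-2G(z)\ge|d|_\infty,\qquad\forall\,d\in\mathbf R^m.\tag{4}$$
A finite set $Z\subset\mathbf R^m$ *fits into* a convex set $K$ if there are values $v_z\in\mathbf R$ and slopes $p_z\in K$ such that
$$v_{z'}-v_z-\langle p_z,z'-z\rangle\ge|z'-z|,\qquad\forall\,z,z'\in Z.\tag{5}$$
The infimum of the radii $\rho$ for which $Z$ fits into $\rho\mathbb B$ is denoted by $\rho(Z)$.

Fitting is unaffected by translations and positive dilations of $Z$. For $0<r\le1$, $Z\subset\mathbb B$ and signs $\sigma_z=\pm1$, define
$$h_z(x,t)=\max\{rt-|x-tz|_\infty,0\},\qquad h_{Z,\sigma}=\sum_{z\in Z}\sigma_zh_z.$$
These functions vanish outside $\{|x|_\infty\le2t\}$.

**Lemma 2.3.** *Suppose that a nonempty finite set $Z\subset\mathbb B$ fits into $\prod_{i=1}^m[-a_i,a_i]$, where $a_i\ge1$, and put $A=\sum a_i$. For all small $r$ and all $\sigma$ one has $h_{Z,\sigma}=\delta^*_K-\delta^*_L$, where $K,L$ are polytopes with at most $C\#Z$ vertices in $\prod[-7a_i,7a_i]\times[-35A,35A]$.*

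**Proof.** Normalize one value in (5) to be zero, so that all $|v_z|\le2A$. Let $u_z^\pm(x)$ equal $\max\{r,|x-z|_\infty\}$ if $\sigma_z=\pm1$, and $|x-z|_\infty$ otherwise. Then $u_z^+-u_z^-=\sigma_zh_z(\cdot,1)$. Set
$$P_\pm(x)=\max_{z\in Z}\,\{2v_z+2\langle p_z,x-z\rangle+u_z^\pm(x)\}.$$
When $r=0$ and $x=z$, the term indexed by $z$ strictly exceeds the others, by (5). Hence for small $r$ the cubes $z+[-r,r]^m$ are disjoint, and on each cube both maxima are attained by the term of its centre. Outside the cubes the two maxima have the same terms. Thus $P_+-P_-=h_{Z,\sigma}(\cdot,1)$.

Each $P_\pm$ is a maximum of at most $(2m+1)\#Z$ functions $\langle p,x\rangle+\beta$ with $|p_i|\le3a_i$ and $|\beta|\le7A$. Let $\tilde P_\pm(x,t)$ be the maximum of the corresponding functions $\langle p,x\rangle+\beta t$, and let $\chi(x,t)=7\sum a_i(|x_i|-5t)$. We have $\chi\ge\tilde P_\pm$ for $t\le0$, and $\chi\le\tilde P_\pm$ for $|x|_\infty\le2t$. At all other points $\tilde P_+=\tilde P_-$. Therefore
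$$h_{Z,\sigma}=\max\{\tilde P_+,\chi\}-\max\{\tilde P_-,\chi\}.\qquad\square$$

**Proposition 2.4.** *Let a selection on $\mathcal L_n$ obey the sum rule, and let $\Omega\subset\mathbb B\subset\mathbf R^m$ be finite. There are convex functions $G_Z$ on $\mathbf R^m$, indexed by $Z\subset\Omega$, such that*

(a) *$0\le G_Z\le G_{Z'}$ whenever $Z\subset Z'$;*

(b) *$G_Z$ has a corner at every point of $Z$;*

(c) *$G_Z\le C(1+\rho(Z))\,\kappa_0(C\#Z)$ on $\mathbb B$ if $Z\ne\emptyset$.*

**Proof.** By the sum rule, $2^{-j}g_{2^jh}$ decreases as $j\in\mathbf Z$ increases. For $j\ge0$ its value at $d$ is at least $-g_h(-d)$. The limit $\bar g_h$ as $j\to\infty$ is therefore finite, and it is again a selection obeying the sum rule. It satisfies $\bar g_{2h}=2\bar g_h$, so
$$\bar g_0=0,\qquad \bar g_h\le\tfrac12(\bar g_{h+k}+\bar g_{h-k}),\qquad\bar g_h\le2^jg_{h/2^j}.\tag{6}$$
Take $r$ so small that the construction of Lemma 2.3 works for every nonempty $Z\subset\Omega$ with $a_i=1+\rho(Z)$. Let $G_Z(x)$ be the average of $\bar g_{h_{Z,\sigma}}(x,1)$ over all signs $\sigma$.

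The first two relations in (6) give (a). The third, with $2^j$ comparable to $1+\rho(Z)$, gives (c) by Lemma 2.3.

For (b), let $h=h_{Z,\sigma}$ and $z\in Z$. If $\sigma_z=1$, then $h(x,1)=r-|x-z|_\infty$ near $z$. Since $\bar g_h+h$ is convex, the second difference in (4) of $\bar g_h(\cdot,1)$ is at least $2|d|_\infty$ for small $d$, and hence for all $d$ by convexity. If $\sigma_z=-1$, it is nonnegative. Averaging gives (b). □

## 3. Lower Bounds in Dimensions Three and Four

In this section $m\in\{2,3\}$ and $M\ge3$ is an integer. Put $\omega=1$ if $m=2$ and $\omega=\log M$ if $m=3$. With $\gamma(t)=(t,t^2,\dots,t^m)$, define
$$z_i=\gamma(i/M),\qquad\Gamma=\{z_0,\dots,z_M\},\qquad\tau_i=M(z_{i+1}-z_i)\quad(0\le i<M).$$
The $k$-th coordinate of $\tau_i$ is a polynomial in $i/M$ of degree $k-1$ with leading coefficient $k$. Also $1\le|\tau_i|_\infty\le C$ and $|\tau_{i+1}-\tau_i|\le C/M$.

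Corners on $\Gamma$ force slopes of size $M$, and yet $\Gamma$ fits into ellipsoids of volume about $(\omega M)^m$ and almost arbitrary shape. The first assertion is a discrete form of the classical fact that a convex function has a derivative of bounded variation along a curve of bounded turn.

**Lemma 3.1.** *If $G$ is convex and has a corner at each point of $y+\varepsilon\Gamma$, and $s\ge2m\varepsilon>0$, then*
$$\frac1{2m}\sum_{k=1}^m\,[G(y+se_k)+G(y-se_k)]-G(y)\ge cMs.$$

**Proof.** After subtracting an affine function, $G\ge0=G(y)$. Let $\Lambda$ be the largest norm of a subgradient at a point of $y+\varepsilon\Gamma$. By (4), for $i<M$ there are $p_i^\pm\in\partial G(y+\varepsilon z_i)$ with $\langle p_i^+-p_i^-,\tau_i\rangle\ge1$. Take any $p_M^-\in\partial G(y+\varepsilon z_M)$. Monotonicity of $\partial G$ gives $\langle p_{i+1}^--p_i^-,\tau_i\rangle\ge1$. Summation by parts yields $M\le C\Lambda$.

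Choose $z\in y+\varepsilon\Gamma$ and $p\in\partial G(z)$ with $|p|=\Lambda$. Then $|z-y|\le s/(2\sqrt m)$, and one of the vectors $d=\pm se_k$ has $\langle p,d\rangle\ge\Lambda s/\sqrt m$. For it,
$$G(y+d)\ge\langle p,y+d-z\rangle\ge\Lambda s/(2\sqrt m).$$
The other terms of the sum are nonnegative. □

**Lemma 3.2.** *If $E\supset\mathbb B$ is an ellipsoid centred at $0$ with volume at least $M^m$, then $\Gamma$ fits into $C\omega E$.*

**Proof.** Let $w_1,\dots,w_m$ be the semi-axis vectors of $E$, and put $\alpha_i=\max_k|\langle w_k,\tau_i\rangle|\ge m^{-1/2}$. We first show that
$$\sum_i1/\alpha_i\le C\omega.\tag{7}$$
Let $\alpha_l^*$ be the $l$-th smallest of the $\alpha_i$, where $l\ge m$. Among the indices of the $l$ smallest, choose $i_1,\dots,i_m$ at mutual distances at least $cl$. Vandermonde's formula gives
$$m!\,(\alpha_l^*)^m\ge|\det(w_1,\dots,w_m)|\,|\det(\tau_{i_1},\dots,\tau_{i_m})|\ge cM^m(l/M)^{m(m-1)/2}.$$
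Thus $\alpha_l^*\ge c\sqrt{Ml}$ if $m=2$, and $\alpha_l^*\ge cl$ if $m=3$. This proves (7).

The $2m$ quantities $\pm\langle w_k,\tau_i\rangle$ are polynomials in $i$ of degree less than $m$. Hence $\{0,\dots,M-1\}$ splits into at most $C$ intervals $I$, on each of which $\alpha_i=\langle w,\tau_i\rangle$ for a fixed $w\in\{\pm w_k\}$. Fix $I$ and let $\Gamma_I=\{z_i,z_{i+1}\mid i\in I\}$. The numbers $s_i=\langle w,z_i\rangle$ satisfy $s_{i+1}-s_i=\alpha_i/M$ for $i\in I$.

Take a $C^1$ function $\varphi$ whose derivative starts at zero and increases linearly by $2|\tau_i|/\alpha_i$ on each $[s_i,s_{i+1}]$, $i\in I$. In the integral form of the remainder
$$\varphi(s_j)-\varphi(s_i)-\varphi'(s_i)(s_j-s_i),$$
each interval $[s_l,s_{l+1}]$ between $s_i$ and $s_j$ contributes at least $(s_{l+1}-s_l)|\tau_l|/\alpha_l=|z_{l+1}-z_l|$. So (5) holds on $\Gamma_I$ with values $\varphi(s_i)$ and slopes $\varphi'(s_i)w$. These slopes lie in $C\omega E$ by (7).

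With these data, put $P_I(x)=\max_{z\in\Gamma_I}\{v_z+\langle p_z,x-z\rangle+|x-z|\}$. All subgradients of $P_I$ lie in $C\omega E$, and $\partial P_I(z)\supset p_z+\mathbb B$ for $z\in\Gamma_I$. Hence the subdifferential of $P=\sum_IP_I$ at each $z\in\Gamma$ lies in $C\omega E$ and contains a ball of radius one. The values $P(z)$ and the centres of these balls satisfy (5). □

We use the following theorem of Minkowski type, see [1]. Given a cube $Q$ and a nonempty finite set $S$ in $\mathbf R^m$, there are numbers $\beta_y$ such that the cells
$$Q_y=\{p\in Q\mid\beta_{y'}-\beta_y\ge\langle p,y'-y\rangle,\ \forall\,y'\in S\},\qquad y\in S,$$
all have volume $\mathrm{vol}\,Q/\#S$.

**Lemma 3.3.** *Let $R\ge1$ and $\emptyset\ne S\subset\mathbb B\cap R^{-1}\mathbf Z^m$. For all small $\varepsilon>0$,*
$$\rho(S+\varepsilon\Gamma)\le C\omega\,(M(\#S)^{1/m}+R).$$

**Proof.** Take $Q$ centred at $0$ with volume $M^m\#S$. Put $b_y=\beta_y+R|y|^2$ and $D_y=Q_y+2Ry+\mathbb B$. Since $R|y'-y|^2\ge|y'-y|$ on $S$,
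$$b_{y'}-b_y\ge\langle p,y'-y\rangle,\qquad\forall\,p\in D_y.\tag{8}$$
John's theorem gives points $q_y$ and centred ellipsoids $E_y$ with $q_y+E_y/m\subset D_y\subset q_y+E_y$. Each $E_y$ satisfies the hypotheses of Lemma 3.2. Let $v_z^y$ and $p_z^y\in C\omega E_y$ be the resulting data on $\Gamma$. For a suitable $\lambda\le C\omega$,
$$\lambda q_y+p_z^y+2\mathbb B\subset\lambda D_y.\tag{9}$$

Give the point $y+\varepsilon z$ the value $\lambda b_y+\varepsilon\lambda\langle q_y,z\rangle+\varepsilon v_z^y$ and the slope $\lambda q_y+p_z^y$. Then (5) holds for two points with the same $y$. For $y\ne y'$ it holds at $\varepsilon=0$ with slack $|y-y'|$, by (8) and (9), and so it holds for small $\varepsilon$. The slopes lie in the sets $\lambda D_y$, which have the required size. □

**Theorem 3.4.** *Every selection on $\mathcal L_n$ that obeys the sum rule satisfies, for $N\ge C$,*
$$\kappa_0(N)\ge c\sqrt{\log N}\quad\text{if }n=3,\qquad\kappa_0(N)\ge cN^{1/7}/\log N\quad\text{if }n=4.$$

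**Proof.** Let $R\ge4$ be an integer, and let $X_k$ be the simple random walk on $R^{-1}\mathbf Z^m$ starting at $0$. Let $\nu$ be the first $k$ with $|X_k|\ge1/2$ or $k=R^2$. We have $\mathbf E|X_\nu|^2=\mathbf E\nu/R^2$ and $4|X_\nu|^2+\nu/R^2\ge1$. Therefore $\mathbf E\nu\ge R^2/5$.

Choose $\varepsilon\le1/(2mR)$ so small that Lemma 3.3 holds for all $S$. For $k\le\nu$ put
$$S_k=\{X_0,\dots,X_k\},\qquad Z_k=S_k+\varepsilon\Gamma.$$
All possible $Z_k$ lie in one finite set $\Omega\subset\mathbb B$, to which we apply Proposition 2.4. On the event $k<\nu$, properties (a), (b) and Lemma 3.1 give
$$\mathbf E[G_{Z_{k+1}}(X_{k+1})\mid X_0,\dots,X_k]\ge\mathbf E[G_{Z_k}(X_{k+1})\mid X_0,\dots,X_k]\ge G_{Z_k}(X_k)+cM/R.$$
Summing over $k$, and using (c) and Lemma 3.3, we obtain
$$cMR\le\mathbf E\,G_{Z_\nu}(X_\nu)\le C\omega\,\kappa_0(CMR^2)\,\big(M(\mathbf E\#S_\nu)^{1/m}+R\big).\tag{10}$$

For $m=2$, the theorem of Dvoretzky and Erdős [7] gives $\mathbf E\#S_\nu\le CR^2/\log R$. With $M=R$, (10) becomes $\kappa_0(CR^3)\ge c\sqrt{\log R}$. For $m=3$, use $\#S_\nu\le R^2+1$ and $R=M^3$ to get $\kappa_0(CM^7)\ge cM/\log M$. Since $\kappa_0$ is nondecreasing, the theorem follows. □

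## 4. Canonical Quasidifferentials

**Theorem 4.1.** *The following statements are equivalent:*

(a) *$n\le2$;*

(b) *some selection on $\mathcal Q_n$ obeys the sum rule and the maximum rule;*

(c) *some bounded selection on $\mathcal Q_n$ obeys the sum rule;*

(d) *some measurable selection on $\mathcal Q_n$ obeys the sum rule;*

(e) *some bounded selection on $\mathcal Q_n$ is covariant.*

**Proof.** Let $n\le2$. The quasi-kernel (2) is then a selection, and $\overline S(h)=V_h-V_h$, where $V_h$ is the superdifferential of a minimal pair for $h$; see [8] and formula (15) of [16]. The set $V_h+V_k$ is a superdifferential of both $h+k$ and $\max\{h,k\}$. So (2) gives both rules. It also gives covariance and $|\overline S(h)|\le2\|h\|$. By the sum rule, $\overline S(h)\subset\overline S(k)+2\|h-k\|\mathbb B$, so the selection is continuous. Thus (b)–(e) hold.

For the converse it suffices to refute (b)–(e) when $n=3$. Theorem 3.4 refutes (c).

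Suppose next that a selection on $\mathcal Q_3$ obeys the sum rule. Let $\mathcal H$ consist of the functions $\delta^*_K-\delta^*_L$, with $K,L\subset\mathbb B$, that vanish outside $\{|x|_\infty\le2t\}$. For invertible $T$, the selection $h\mapsto g_{h\circ T}\circ T^{-1}$ also obeys the sum rule. By Theorem 3.4,
$$\sup_{h\in\mathcal H}|\overline\partial(h\circ T)|=\infty.\tag{11}$$
Every $h\in\mathcal H$ satisfies $|h|\le u$, where $u(x,t)=6\max\{3t-|x|_\infty,0\}$. For $j\ge1$ put
$$T_j(x_1,x_2,t)=\varepsilon_j(x_1-7jt,x_2,t),$$
with $\varepsilon_j>0$ so small that $\|T_j\|\le2^{-j}$. At each point at most one of the functions $u_j=u\circ T_j$ is nonzero. By (11) we can choose $k_j\in\mathcal H\circ T_j$ with
$$|\overline\partial k_j|\ge j+|\overline\partial u_j|+|\overline\partial(-2u_j)|.\tag{12}$$
The functions $k_j$ and $u_j$ are represented by sets of size at most $C2^{-j}$. Hence the series below converge in $\mathcal Q_3$.

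*Failure of* (b). Let $H=\sum_j(k_j-u_j)$. Since $-2u_j\le k_j-u_j\le0$, we have
$$k_j=\max\{H,-2u_j\}+u_j.$$
The two rules would give $\overline\partial k_j\subset\overline\partial H+\overline\partial(-2u_j)+\overline\partial u_j$. By (12), $|\overline\partial H|\ge j$ for every $j$, which is impossible.

*Failure of* (d). Take independent uniform signs $\sigma_j$ and put $H_\sigma=\frac12\sum_j\sigma_jk_j$. The map $\sigma\mapsto H_\sigma$ is continuous. If the selection were measurable, there would be $b$ with $\mathbf P(|\overline\partial H_\sigma|>b)<1/4$. Fix $j>2b$, and let $\sigma'$ result from $\sigma$ by reversing all signs except the $j$-th. With positive probability, $\sigma_j=1$ and both $|\overline\partial H_\sigma|$ and $|\overline\partial H_{\sigma'}|$ are at most $b$. Then $k_j=H_\sigma+H_{\sigma'}$ and $|\overline\partial k_j|\le2b$, contrary to (12).

*Failure of* (e). Suppose that a covariant selection has $|\overline\partial h|\le b$ for $\|h\|\le1$. Take $m=2$ and $h=\sum_{z\in\Gamma/4}h_z$, with $r$ small enough for both of the following applications of Lemma 2.3.

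For $i\in\{1,2\}$, apply Lemma 3.2 to the ellipse with semi-axis $1$ along $e_i$ and $M^2$ along the other axis. Lemma 2.3 gives $h=\delta_K^*-\delta_L^*$ with $|p_i|\le C_1$ on $K\cup L$, where $C_1$ is independent of $M$. Let $T$ be diagonal, with $i$-th entry $1/(2C_1)$ and the other entries positive and so small that $\|h\circ T\|\le1$. Covariance gives $g_h(\pm e_i,0)\le2C_1b$.

Consequently $G=g_h(\cdot,1)$ satisfies $G(\pm e_i)-G(0)\le2C_1b$ for $i=1,2$. As in Proposition 2.4(b), $G$ has corners on $\Gamma/4$. Lemma 3.1 yields $cM\le2C_1b$, which fails for large $M$. □

Some condition besides the sum rule is needed in (b)–(d). Indeed, take a Hamel basis $(k_i)$ of $\mathcal Q_n$ and sublinear functions $g_i\ge0$ with $g_i\pm k_i$ sublinear. Assigning $\sum|t_i|g_i$ to $\sum t_ik_i$ defines a selection that obeys the sum rule in every dimension.

## 5. Selections for Piecewise Linear Functions

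Let $n\ge3$. For integers $N\ge3$, put $\Lambda_N=\log^2N$ if $n=3$, and $\Lambda_N=\sqrt N\log N$ if $n\ge4$. In this section $x$ denotes a point of $\mathbf R^n$.

**Theorem 5.1.** *There is a selection on $\mathcal L_n$ that obeys the sum rule, satisfies $g_{th}=tg_h$ for $t\ge0$, and has $\kappa(N)\le C\Lambda_N$ for all $N\ge3$.*

The selection will come from a convex penalty on the representations of $h$.

By Bronshtein's theorem [3], for $0<\eta\le1$ the compact convex subsets of $\mathbb B$ have an $\eta$-net in the Hausdorff metric with at most $\exp(C\eta^{-(n-1)/2})$ members. For $\mathcal P_N$, rounding vertices gives the alternative bound $\exp(CN\log(2/\eta))$. Thus for $j\ge0$ the family $\mathcal P_N$ contains a $2^{-j}$-net with at most $e^{CH_j}$ members, where
$$H_j=\log N+\min\{2^{j(n-1)/2},\,N(j+1)\}.$$
For $K\in\mathcal P_N$, fix a nearest member $K_j$ of this net. The dependence on $N$ is suppressed here and in the following parameters.

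Put $J=0$ and $\lambda_J=1$ if $n=3$. Put $J=\lceil\log_2N\rceil$ and $\lambda_J=N^{-1/2}$ if $n\ge4$. For $j>J$ let
$$\Theta=\sum_{i>J}\sqrt{2^{-i}H_i},\qquad\theta_j=\frac{\sqrt{2^{-j}H_j}}{\Theta},\qquad\eta_j=6\cdot2^{-j},\qquad\lambda_j=\frac{18\eta_j}{\theta_j}.$$
If $n=3$, splitting the sum at $2\log_2N$ gives $\Theta\le C\log N$. If $n\ge4$, then $\Theta\le C\sqrt{\log N}$. Since $\sum_{j>J}\lambda_jH_j=108\Theta^2$, in both cases
$$\lambda_J^{-1}\log N+\sum_{j\ge J}\lambda_jH_j\le C\Lambda_N.\tag{13}$$

Set $\varphi_J(z)=2z$. For $j>J$, define $\varphi_j$ on $[-\eta_j,\eta_j]$ by requiring that $\varphi_j(0)=0$ and that $\varphi_j'$ increase linearly from $1+\sum_{i>j}\theta_i$ to $1+\sum_{i\ge j}\theta_i$. Then $\varphi_j''=9/\lambda_j$. All slopes lie in $[1,2]$, and every slope of $\varphi_j$ is at least every slope of $\varphi_{j+1}$, for $j\ge J$.

An *atom* is a triple $(N,\sigma,K)$ with $\sigma=\pm1$ and $K\in\mathcal P_N$. It has increments
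$$\zeta_J=\delta^*_{K_J},\qquad\zeta_j=\delta^*_{K_j}-\delta^*_{K_{j-1}}\quad(j>J).$$
Their sum is $\delta_K^*$, and $|\zeta_j|\le\eta_j$ on $2\mathbb B$ for $j>J$. For fixed $N$ and $j\ge J$, group the atoms into *$j$-classes* according to $\sigma$, $K_j$ and, if $j>J$, $K_{j-1}$. There are at most $e^{CH_j}$ such classes $U$. The atoms of $U$ share the same $\zeta_j$, denoted by $\zeta_U$.

For finitely supported weights $\pi\ge0$ on the atoms, put $h_\pi=\sum\pi(N,\sigma,K)\,\sigma\delta_K^*$, and let $s_N$ be the total weight of the atoms with first entry $N$. Let $\Pi$ be the convex set of weights with $\sum\Lambda_Ns_N\le1$. With $\ell(s)=s\log s$ and $\ell(0)=0$, define
$$\Psi(\pi,x)=\sum_N\Big\{\frac9{\lambda_J}\big(16\ell(s_N)+s_N|x|^2\big)+\sum_{j\ge J}\sum_U\big[\lambda_j\ell(\pi(U))+\pi(U)\varphi_j(\zeta_U(x))\big]\Big\},\tag{14}$$
where $U$ runs over the $j$-classes.

**Lemma 5.2.** *On $\Pi\times2\mathbb B$, the functions $\Psi(\pi,x)$ and $\Psi(\pi,x)+h_\pi(x)$ are jointly convex and bounded in absolute value by $C$.*

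**Proof.** We have $0\le-\ell(s)\le s\log(1/w)+w$ for $0\le s\le1$ and $w>0$. Taking $w=N^{-3}$, and then $w=N^{-3}$ divided by the number of $j$-classes, gives
$$|\ell(s_N)|\le3s_N\log N+N^{-3},\qquad\sum_U|\ell(\pi(U))|\le CH_js_N+N^{-3}.$$
Each atom has $\sum_j|\varphi_j(\zeta_j(x))|\le16$. By (13), the $N$-th term of (14) is at most $C\Lambda_N(s_N+N^{-3})$ in absolute value. Hence $|\Psi|\le C$. Also $|h_\pi(x)|\le2$.

For $\epsilon\in\{0,1\}$, the function $\Psi+\epsilon h_\pi$ is (14) with $\varphi_j(z)$ replaced by $\psi_j(z)=\varphi_j(z)+\epsilon\sigma z$. The slopes of $\psi_j$ lie in $[0,3]$. Since the function is bounded, it suffices to prove midpoint convexity.

Take two points $(\pi^\pm,x^\pm)$. For any quantity depending on them, a bar denotes the mean of its two values and a dot denotes half their difference. We first show that the mean of the two values of $\Psi+\epsilon h_\pi$ is at least the same expression evaluated at $\bar\pi$, $\bar x$ and $\bar\zeta_U$.

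For the terms with $j>J$ this follows from the convexity of $\lambda_j\ell(s)+s\psi_j(z)$ in $(s,z)$. Indeed, for $s>0$ its Hessian has positive diagonal and determinant $9-\psi_j'(z)^2\ge0$.

For the remaining terms use $\frac12(\ell(s^+)+\ell(s^-))-\ell(\bar s)\ge\dot s^2/(2\bar s)$; terms with $\bar s=0$ vanish. For a $J$-class, $|\dot\zeta_U|\le|\dot x|$. With $s=\pi(U)$, its contribution to the difference is therefore at least
$$\frac{\lambda_J\dot s^2}{2\bar s}-3|\dot s||\dot x|\ge-\frac{9\bar s|\dot x|^2}{2\lambda_J}.$$
The sum of these losses over the $J$-classes is covered by the first term in the braces of (14), which contributes at least
$$\frac9{\lambda_J}\Big(\frac{8\dot s_N^2}{\bar s_N}+\bar s_N|\dot x|^2-4|\dot s_N||\dot x|\Big)\ge\frac{9\bar s_N|\dot x|^2}{2\lambda_J}.$$

It remains to replace $\bar\zeta_U$ by $\zeta_U(\bar x)$. Fix an atom, and put $u_{J-1}=0$ and
$$u_j=\tfrac12\big(\delta^*_{K_j}(x^+)+\delta^*_{K_j}(x^-)\big)-\delta^*_{K_j}(\bar x)\ge0\qquad(j\ge J).$$
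By the mean value theorem and the ordering of the slopes, there are $\beta_J\ge\beta_{J+1}\ge\dots\ge0$ with
$$\sum_{j\ge J}\big[\psi_j(\bar\zeta_j)-\psi_j(\zeta_j(\bar x))\big]=\sum_{j\ge J}\beta_j(u_j-u_{j-1}).$$
Every partial sum on the right is nonnegative, by summation by parts. Summing over the atoms with weights $\bar\pi$ completes the proof. □

**Lemma 5.3.** *Let $\phi$ be convex with $|\phi|\le b$ on the closed ball of radius $2$ of a normed space. Then $v\mapsto\|v\|(\phi(v/\|v\|)+3b)$, extended by $0$ at the origin, is sublinear.*

**Proof.** The function $\Phi(v,t)=t(\phi(v/t)+3b)$ is nonnegative and subadditive on $\{t>0,\ \|v\|\le2t\}$, and convex in $t$. For $v\ne0$ we have $\Phi(v,\|v\|/2)\le2b\|v\|\le\Phi(v,\|v\|)$, so $\Phi(v,t)$ is nondecreasing for $t\ge\|v\|$. Thus, if $v$, $w$ and $v+w$ are nonzero,
$$\Phi(v+w,\|v+w\|)\le\Phi(v+w,\|v\|+\|w\|)\le\Phi(v,\|v\|)+\Phi(w,\|w\|).$$
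The other cases are immediate. □

**Proof of Theorem 5.1.** Define a norm on $\mathcal L_n$ by
$$\|h\|_*=3\inf\Big\{\sum\Lambda_Ns_N\ \Big|\ \pi\ge0,\ h_\pi=h\Big\}.$$
For $\|h\|_*\le2$ and $|x|\le2$, put $F(h,x)=\inf\{\Psi(\pi,x)\mid\pi\in\Pi,\ h_\pi=h\}$. By Lemma 5.2, $F(h,x)$ and $F(h,x)+h(x)$ are jointly convex and bounded in absolute value by some $b\le C$. Set
$$F_1(h,x)=\|h\|_*\big(F(h/\|h\|_*,x)+3b\big),\qquad g_h(x)=|x|\big(F_1(h,x/|x|)+12b\|h\|_*\big),$$
with $F_1(0,x)=0$ and $g_h(0)=0$.

By Lemma 5.3, $F_1$ is sublinear in $h$, and hence so is $g_h(x)$. For fixed $h$, the functions $F_1(h,\cdot)$ and $F_1(h,\cdot)+h$ are convex on $2\mathbb B$ and bounded in absolute value by $4b\|h\|_*$. By Lemma 5.3 again, $g_h$ and $g_h+h$ are sublinear on $\mathbf R^n$. Finally $|\overline\partial h|\le16b\|h\|_*$, and $\|\delta_K^*-\delta_L^*\|_*\le6\Lambda_N$ for $K,L\in\mathcal P_N$. □

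## 6. On High Dimensions

The exponent $1/2$ in Theorem 5.1 cannot be replaced by a smaller one valid in all dimensions. We use the inequality of Pinelis [13]: independent centred random vectors $\Delta_i$ in a Euclidean space with $|\Delta_i|\le D$ satisfy
$$\mathbf P\big(|\Delta_1+\dots+\Delta_k|>\mu D\sqrt k\big)\le2e^{-\mu^2/2},\qquad\mu>0.\tag{15}$$

**Theorem 6.1.** *Suppose that $\mu=\log(n-1)\ge6$. Every selection on $\mathcal L_n$ that obeys the sum rule satisfies*
$$\kappa(N)\ge cN^{1/2-\log(44\mu^4)/\mu},\qquad N\ge3.$$

**Proof.** Put $m=n-1$, $D_l=(2\sqrt m\,\mu^3)^l$ and $\rho_l=(11\mu)^l$. We construct stopped random walks $W_l$ in $\mathbf R^m$, starting at $0$, with the following properties.

(i) The past determines whether the walk stops. If it does not, the next step is $\pm d$ with equal probabilities, where $d$ is determined by the past and $|d|_\infty\ge1$.

(ii) The number of steps is less than $2m^l$, and its mean is at least $(m/2)^l$.

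(iii) The range always lies in $D_l\mathbb B$ and fits into $\rho_l\mathbb B$.

Let $W_0$ be a single step $\pm e_1$. Given $W_l$, write $D=D_l$, $\rho=\rho_l$ and $s=\mu^3D$, and draw independent signs $\sigma_1,\dots,\sigma_{m-1}$. The walk $W_{l+1}$ has at most $m$ rounds. Round $a$ starts at the current point $y_a$ and follows an independent copy of $W_l$, with range $Z_a\subset y_a+D\mathbb B$ and total displacement $\Delta_a$. If $a<m$ and
$$|\Delta_b+\dots+\Delta_a|\le\mu D\sqrt{a-b+1},\qquad\forall\,b\le a,\tag{16}$$
the walk makes the step $s\sigma_ae_a$ and begins the next round. Otherwise it stops.

Property (i) is clear. By (15), each round is reached with probability at least $1-2m^2e^{-\mu^2/2}\ge1/2$, and this event is independent of the copy used in that round. This gives (ii). By (16), the $Z_a$ are disjoint and lie in $2s\sqrt m\,\mathbb B=D_{l+1}\mathbb B$.

To finish (iii), put
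$$q_a=\sum_{i<a}\frac{\sigma_ie_i}{\sqrt{a-i}}-\sum_{a\le i<m}\frac{\sigma_ie_i}{\sqrt{i-a+1}}.$$
Then $|q_a|^2\le2(1+\mu)\le\mu^2$. For $z\in Z_a$, $z'\in Z_b$ and $k=|a-b|\ge1$, (16) gives
$$\langle q_a,y_a-y_b\rangle\ge(s-\mu^2D)\sqrt k,\qquad|z'-z|\le2s\sqrt k.$$
On each $Z_a$ take data satisfying (5) with $|p_z|\le\rho$ and $v_{y_a}=0$, so that $|v_z|\le\rho D$. Replace them by $v_z+10\rho\langle q_a,z-y_a\rangle$ and $p_z+10\rho q_a$. This preserves (5) within each $Z_a$. For $z,z'$ as above, the left side of (5) is at least
$$10\rho\big[\langle q_a,y_a-y_b\rangle+\langle q_b-q_a,z'-y_b\rangle\big]-2\rho D-\rho|z'-z|\ \ge\ 5\rho s\sqrt k-3\rho s\sqrt k\ \ge\ |z'-z|.$$
The new slopes have norm at most $11\mu\rho$, and the induction is complete.

Now let $X_k$ be the walk $W_l/D_l$, and let $S_k$ be its range up to time $k$. Apply Proposition 2.4 to the finite set of its possible positions. By (a), (b) and (i), each step increases $G_{S_k}(X_k)$ by at least $1/(2D_l)$ in conditional mean. Properties (c), (ii) and (iii) give
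$$\frac{(m/2)^l}{2D_l}\le C\rho_l\,\kappa(Cm^l),\qquad\text{that is,}\qquad\kappa(Cm^l)\ge c\Big(\frac{\sqrt m}{44\mu^4}\Big)^l.$$
The theorem follows because $\kappa$ is nondecreasing and $\kappa(3)\ge1$. □

Theorems 3.4, 5.1 and 6.1, with the remarks after Definition 2.1, give the following summary.

**Corollary 6.2.** *Let $\kappa_n^*(N)$ be the infimum of $\kappa(N)$ over all selections on $\mathcal L_n$ that obey the sum rule. For $N\ge3$,*
$$c\sqrt{\log N}\le\kappa_3^*(N)\le C\log^2N,\qquad cN^{\gamma_n}\le\kappa_n^*(N)\le C\sqrt N\log N\quad(n\ge4),$$
*where $\gamma_n\ge1/8$ and $\gamma_n=1/2-O(\log\log n/\log n)$.* □

We have not determined the exact order of $\kappa_n^*(N)$ for any fixed $n\ge3$.

## References

[1] F. Aurenhammer, F. Hoffmann, B. Aronov: Minkowski-type theorems and least-squares clustering, Algorithmica 20 (1998) 61–76.

[2] R. Baier, E. Farkhi, V. Roshchina: From quasidifferentiable to directed subdifferentiable functions: exact calculus rules, arXiv:1507.00174 (2015).

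[3] E. M. Bronshtein: ε-entropy of convex sets and functions, Siberian Math. J. 17 (1976) 393–398.

[4] D. L. Burkholder: A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional, Ann. Probab. 9 (1981) 997–1011.

[5] V. F. Demyanov, A. M. Rubinov: Quasidifferential Calculus, Optimization Software, New York (1986).

[6] R. M. Dudley: The sizes of compact subsets of Hilbert space and continuity of Gaussian processes, J. Funct. Anal. 1 (1967) 290–330.

[7] A. Dvoretzky, P. Erdős: Some problems on random walk in space, Proc. Second Berkeley Symp. Math. Statist. Probab. (1951) 353–367.

[8] Y. Gao, Z.-Q. Xia, L.-W. Zhang: Kernelled quasidifferential for a quasidifferentiable function in two-dimensional space, J. Convex Analysis 8 (2001) 401–408.

[9] J. Grzybowski: Minimal pairs of convex compact sets, Arch. Math. 63 (1994) 173–181.

[10] J. Grzybowski, R. Urbański: On the representation property of kernels of quasidifferentials, J. Convex Analysis 11 (2004) 387–390.

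[11] N. Kalton, S. V. Konyagin, L. Veselý: Delta-semidefinite and delta-convex quadratic forms in Banach spaces, Positivity 12 (2008) 221–240.

[12] D. Pallaschke, S. Scholtes, R. Urbański: On minimal pairs of compact convex sets, Bull. Polish Acad. Sci. Math. 39 (1991) 1–5.

[13] I. Pinelis: Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994) 1679–1706.

[14] S. Scholtes: Minimal pairs of convex bodies in two dimensions, Mathematika 39 (1992) 267–273.

[15] Z.-Q. Xia: The star-kernel for a quasidifferentiable function, WP-87-89, IIASA, Laxenburg (1987).

[16] L.-W. Zhang, Z.-Q. Xia, Y. Gao, M.-Z. Wang: Star-kernels and star-differentials in quasidifferential analysis, J. Convex Analysis 9 (2002) 139–158.
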